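# The Second Descent in Binary Classification: When Logistic Loss Beats Square Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear classifier has at least as many parameters as training samples ($p\ge n$), gradient descent fits the data with either the logistic or the square loss, but it returns different classifiers. Plots of asymptotic double-descent curves suggest that the logistic one is better. We prove this without asymptotics. For rotation-invariant features with any monotone label model, and for isotropic Gaussian mixtures, its test error is stochastically smaller at every $n\le p$ and every signal strength. We then treat correlated Gaussian features with logistic labels and a generic teacher, in the proportional limit. If the variance curve of least squares has a single peak, the logistic loss is strictly better at every ratio $p/n>1$. This covers truncated power-law, autoregressive and Marchenko–Pastur spectra. If the variance has further peaks, the square loss can win, but never by more than a factor of three.

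## 1 Introduction

### 1.1 Motivation

An overparametrized model can fit its training set in many ways, and the loss function decides which fit gradient descent (GD) selects. The second branch of the double-descent (DD) curve [1] therefore depends on the loss. Kini and Thrampoulidis [2] made this quantitative for linear classification with isotropic Gaussian features. They computed the limiting risk of the square loss and plotted it against the logistic curve of [3]. In their plots the logistic loss is better whenever $p>n$. They left open the effect of correlation between features, and asked for conclusions about it that are simple enough to use.

This paper asks whether the observed ordering is a general law. There are reasons for doubt. On non-separable Gaussian mixtures, the square loss is the *best* unregularized convex loss [4]. For very large $p$, the two classifiers coincide [5], so bounds that lose constants cannot order them. Exact formulae exist, but the logistic one is given only implicitly by a system of nonlinear equations.

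### 1.2 Contributions

1. For isotropic data and every $n\le p$, we show that the test error under logistic loss is stochastically smaller than under square loss (Theorem 3.1). The result contains both data models of [2], with any feature selection rule. It needs neither Gaussian features nor logistic labels.

2. For isotropic Gaussian mixtures with $p\ge n$, we show that the square-loss interpolator is the *worst* convex method. Every convex loss with any ridge penalty does at least as well.

3. For correlated features, we show that the square loss can win only in a valley of a multiple-descent curve (Theorem 3.3). Precisely, the variance of least squares must be larger at some *smaller* sample size. We construct such a reversal and bound its size for all covariances.

4. We verify that several standard correlation patterns have no such valley (Proposition 3.4). For them, the logistic loss is strictly better throughout the overparametrized regime.

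### 1.3 Related works

Sharp asymptotics are available for min-norm least squares [2, 6], for the max-margin classifier [3, 7], and for general convex losses with correlated features [8]. Numerical comparisons of such formulae go back to Opper et al. [9]. Besides [2], the closest to our question is d'Ascoli et al. [10]. Using replica formulae for random features, they find that the logistic loss wins unless the teacher is poorly aligned with the data. We know of no earlier proof of the ordering at all ratios $p/n>1$, or at finite $n$ and $p$.

Rigorous comparisons exist in other regimes. The two classifiers are equal with high probability when $p\gg n\log n$ [5, 11], and for isotropic Gaussian features the transition is at $p=2n\log n$ [12]. Mai and Liao [4] prove that the square loss is asymptotically optimal for Gaussian mixtures, both among well-defined unregularized minimizers and under optimally tuned ridge penalties. Neither statement orders the two interpolating classifiers when they differ.

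Technically, our finite-sample argument uses two-point symmetrization on the sphere, a classical device [13]. The limiting equations for correlated features specialize known ones [6–8]. We rederive them with the convex Gaussian min-max theorem (CGMT) [14] and the Hilbert-space formulation of [7]. What is new in that part is the comparison of their solutions.

## 2 Learning model

### 2.1 Two data models

We observe IID pairs $(\mathbf w_i,y_i)\in\mathbb R^p\times\{\pm1\}$, $i\in[n]$. Let $\mathbf Z\in\mathbb R^{n\times p}$ have the signed samples $\mathbf z_i=y_i\mathbf w_i$ as its rows. Throughout, $G,H,\zeta$ are independent standard normal variables, and $\varphi$ is their density.

***An isotropic monotone model.*** The signed sample has density
$$q(\|\mathbf z\|)\,g(\mathbf u^T\mathbf z),\qquad \|\mathbf u\|=1,\quad g\ge0\text{ nondecreasing}.\tag{1}$$
This includes the following cases.

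- *Monotone links.* The features have a spherically symmetric density, and $\mathbb P(y=1\mid\mathbf w)=f(\mathbf u^T\mathbf w)$ with $f$ nondecreasing. Then $g(t)=f(t)+1-f(-t)$. Noiseless and randomly flipped labels are allowed.
- *The logistic model of [2].* The total signal strength is $r$, and the observed features carry $s\in(0,r]$. This is the previous case with Gaussian features and $f=(1+h)/2$, where
$$h(t)=\mathbb E\tanh\!\Big(\tfrac12\big(st+\sqrt{r^2-s^2}\,\zeta\big)\Big).\tag{2}$$
- *The Gaussian mixture (GM) model.* Here $\mathbf w\sim\mathcal N(ys\mathbf u,\mathbf I)$ given $y$, with $s>0$, and $g(t)=e^{st}$.

***A correlated logistic model.*** For a teacher $\boldsymbol\beta_0\neq0$ and $h$ as in (2),
$$\mathbf w\sim\mathcal N(0,\boldsymbol\Sigma),\qquad \mathbb E[y\mid\mathbf w]=h\big(\boldsymbol\beta_0^T\mathbf w/\|\boldsymbol\Sigma^{1/2}\boldsymbol\beta_0\|\big).\tag{3}$$

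### 2.2 Classification algorithm

We run GD from the origin, with a small constant step size, on $\frac1n\sum_i\ell(\mathbf z_i^T\boldsymbol\beta)$. The loss is $\ell(t)=\log(1+e^{-t})$ or $\ell(t)=(1-t)^2$.

When $p\ge n$, the matrix $\mathbf Z$ has full row rank almost surely. The logistic iterates then converge in direction to the max-margin solution [15], and the square-loss iterates converge to the min-norm interpolator [6]:
$$\widehat{\boldsymbol\beta}_{\rm LOG}=\arg\min\{\|\boldsymbol\beta\|:\mathbf Z\boldsymbol\beta\ge\mathbf 1\},\qquad \widehat{\boldsymbol\beta}_{\rm LS}=\arg\min\{\|\boldsymbol\beta\|:\mathbf Z\boldsymbol\beta=\mathbf 1\}.\tag{4}$$
The test error is $\mathcal R(\boldsymbol\beta)=\mathbb P(\mathbf z^T\boldsymbol\beta\le0)$ for a fresh signed sample $\mathbf z$. For a trained classifier it is a random variable, through the training set. We write $X\preceq Y$ if $\mathbb P(X>t)\le\mathbb P(Y>t)$ for all $t$.

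## 3 Sharp comparisons

We state the results and outline their proofs here. Complete proofs are in the appendices.

### 3.1 Isotropic features

**Theorem 3.1 (Finite-sample ordering).** *Let the data follow (1), with any $n\le p$.*

*(a) We have $\mathcal R(\widehat{\boldsymbol\beta}_{\rm LOG})\preceq\mathcal R(\widehat{\boldsymbol\beta}_{\rm LS})$. Suppose further that $n\ge2$, $q>0$ and $g$ is strictly increasing, as in the logistic and GM models. Then*
$$\mathbb E\,\mathcal R(\widehat{\boldsymbol\beta}_{\rm LOG})<\mathbb E\,\mathcal R(\widehat{\boldsymbol\beta}_{\rm LS}).$$

*(b) In the GM model, let $\ell:\mathbb R\to\mathbb R$ be convex with $\ell'(0)<0$, and let $\lambda>0$. The minimizer $\widehat{\boldsymbol\beta}_{\ell,\lambda}$ of $\frac1n\sum_i\ell(\mathbf z_i^T\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|^2$ satisfies $\mathcal R(\widehat{\boldsymbol\beta}_{\ell,\lambda})\preceq\mathcal R(\widehat{\boldsymbol\beta}_{\rm LS})$.*

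After normalization, $\widehat{\boldsymbol\beta}_{\rm LOG}$ has at least as large a margin as $\widehat{\boldsymbol\beta}_{\rm LS}$ on *every* training point. Pair each candidate teacher with its image under the reflection that swaps the two classifiers. In each pair, the teacher closer to $\widehat{\boldsymbol\beta}_{\rm LOG}$ has the larger likelihood, and this gives the ordering.

*Remark 1 (Arbitrary designs).* The argument is conditional on the training set. Suppose $\mathbf u$ is uniform on the sphere and the labels follow a monotone link with $f(t)+f(-t)=1$. Then, for any fixed linearly independent feature vectors, the angle to $\mathbf u$ is stochastically smaller for $\widehat{\boldsymbol\beta}_{\rm LOG}$.

### 3.2 Asymptotic setting

In model (3), the test error is no longer a function of that angle, so a different argument is needed. Let $n,p\to\infty$ with $p/n\to\kappa>1$ and $r,s$ fixed. The eigenvalues $\lambda_j$ of $\boldsymbol\Sigma$ stay in a compact subset of $(0,\infty)$. With $\mathbf e_j$ the eigenvectors, we assume that both measures
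$$\frac1p\sum_j\delta_{\lambda_j}\qquad\text{and}\qquad\sum_j\frac{(\mathbf e_j^T\boldsymbol\beta_0)^2}{\|\boldsymbol\beta_0\|^2}\,\delta_{\lambda_j}$$
converge weakly to the law of one random variable $\Lambda$. We call such a teacher *generic*. A uniformly random direction is generic almost surely. By rescaling, we take $\mathbb E\Lambda=1$.

For $\nu>0$, put $M_\nu=\Lambda/(\Lambda+\nu)$. Define the **variance curve**
$$\mathcal V(\kappa)=\frac{\kappa\,\mathbb EM_\nu^2}{1-\kappa\,\mathbb EM_\nu^2},\qquad\text{where }\nu\text{ solves }\kappa\,\mathbb EM_\nu=1.\tag{5}$$
This is the limiting variance of min-norm least squares per unit of noise [6]. It depends only on the spectrum, and it diverges as $\kappa\downarrow1$. We say that it has a *single peak* if it is nonincreasing on $(1,\infty)$.

### 3.3 Correlated features

Let $V$ be independent of $H$ with density $\varphi\,(1+h)$. This is the law of the label times the normalized teacher score. Put $m=\mathbb EV$.

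Let $\Pi(t)=\max\{t,0\}$ for the logistic loss and $\Pi(t)=t$ for the square loss. Given $(\mu,\alpha)$, define
$$\xi=\Pi(1-\mu V-\alpha H),\qquad P=\mathbb E\,\Pi'(1-\mu V-\alpha H),$$
$$\gamma=\mathbb E[V\xi]+\mu P,\qquad \tau=\kappa\,\mathbb E\xi^2/\gamma^2 .$$
Note that $P=1$ for the square loss.

**Proposition 3.2 (Limiting risks).** *For each loss, there are $\mu,\alpha,\nu>0$ such that*
$$P=\kappa\,\mathbb EM_\nu,\qquad \mu=\frac\gamma P\,\mathbb E[\Lambda M_\nu],\qquad \mu^2+\alpha^2=\frac{\gamma^2}{P^2}\,\mathbb E[(\Lambda+\tau)M_\nu^2].\tag{6}$$
*The test error converges in probability to $\mathbb P(V+\rho H<0)$, where $\rho=\alpha/\mu$.*

Denote the two limits by $\mathcal R_{\rm LOG}(\kappa)$ and $\mathcal R_{\rm LS}(\kappa)$.

**Theorem 3.3 (Ordering under correlation).** *Consider model (3) in the setting of Section 3.2.*

*(a) If $\mathcal V(\kappa')\le\mathcal V(\kappa)$ for all $\kappa'>\kappa$, then for all $0<s\le r$,*
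$$\mathcal R_{\rm LOG}(\kappa)<\mathcal R_{\rm LS}(\kappa).$$
*In particular, if $\mathcal V$ has a single peak, this holds for every $\kappa>1$.*

*(b) For every spectrum, every $\kappa>1$ and all $0<s\le r$, we have $\mathcal R_{\rm LOG}(\kappa)\le3\,\mathcal R_{\rm LS}(\kappa)$.*

*(c) There are a two-point spectrum, a ratio $\kappa>1$ and a signal strength $s=r$ for which $\mathcal R_{\rm LOG}(\kappa)>\mathcal R_{\rm LS}(\kappa)$.*

By (6), each classifier behaves like a ridge estimator with noise level $\tau$ and implicit penalty $\nu$. For a generic teacher the best penalty is $\nu=\tau$, as in ridge regression with random coefficients [16]. We prove (a) by establishing the chain
$$\nu_{\rm LS}<\nu_{\rm LOG}\le\tau_{\rm LOG}<\tau_{\rm LS}.\tag{7}$$
Thus the logistic loss regularizes more, never regularizes too much, and has less noise. Only the last inequality uses the hypothesis on $\mathcal V$.

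**Proposition 3.4 (Spectra with a single peak).** *The curve $\mathcal V$ has a single peak in each of the following cases.*

1. *The variable $\log\Lambda$ has a log-concave density. Examples are power-law densities on an interval and Marchenko–Pastur laws with ratio below one.*
2. *The covariance is autoregressive: $\Sigma_{jk}=\omega^{|j-k|}$ with $|\omega|<1$.*
3. *The condition number is at most $7+4\sqrt3\approx13.9$.*

## 4 Discussion

**On the global minimum.** In some examples of [2], the square loss has the lower error after optimizing over the model size. By Theorem 3.1, this can happen only when its best model has $p<n$.

**On correlation.** Increasing $\kappa$ with the spectrum fixed amounts to discarding samples. Theorem 3.3 thus gives a rule that involves no labels and no signal strength: *if discarding samples never raises the variance of least squares, the logistic loss is better.*

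**On the reversal.** In the example for part (c), there are $n/4$ strong features and many very weak ones. The weak features interpolate the data at almost no cost in test error. The strong features are left with an unregularized, non-separable problem at weak signal. There the square loss is the more efficient one, as in [4].

## 5 Future work

Theorem 3.3 gives a sufficient condition and shows that it cannot be dropped. It does not characterize all reversals, and it does not cover correlated Gaussian mixtures or non-generic teachers. The computations of [10] suggest that the ordering persists when the teacher favors the leading eigenvectors, and proving this would be a natural next step. Another is to order the test errors of cross-entropy and square loss with more than two classes.

## Appendix A. Proof of Theorem 3.1

For distinct unit vectors $\mathbf b,\mathbf b'$, put $\boldsymbol\Delta=\mathbf b-\mathbf b'$ and $\mathbf T=\mathbf I-2\boldsymbol\Delta\boldsymbol\Delta^T/\|\boldsymbol\Delta\|^2$. This reflection swaps $\mathbf b$ and $\mathbf b'$.

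**The risk decreases with the cosine.** By orthogonal invariance, $\mathcal R(\mathbf b)=\bar{\mathcal R}(\mathbf u^T\mathbf b)$ for a function $\bar{\mathcal R}$ that does not depend on $\mathbf u$. Suppose $\mathbf u^T\boldsymbol\Delta>0$, and let $D=\{\mathbf z:\mathbf z^T\mathbf b<0<\mathbf z^T\mathbf b'\}$. On $D$ we have $\mathbf z^T\boldsymbol\Delta<0$, and hence $\mathbf u^T\mathbf{Tz}>\mathbf u^T\mathbf z$. Therefore
$$\mathcal R(\mathbf b)-\mathcal R(\mathbf b')=\int_Dq(\|\mathbf z\|)\big[g(\mathbf u^T\mathbf z)-g(\mathbf u^T\mathbf{Tz})\big]\,d\mathbf z\le0 .$$
So $\bar{\mathcal R}$ is nonincreasing. It is strictly decreasing under the extra assumptions in (a).

**Averaging over the teacher.** Rotating all samples rotates each estimator in the theorem in the same way. The law of its risk therefore does not depend on $\mathbf u$, and we may draw $\mathbf u$ uniformly from the sphere. Given $\mathbf Z$, the teacher then has density
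$$L(\mathbf u)\propto\prod_ig(\mathbf u^T\mathbf z_i).$$
Let $\mathbf b,\mathbf b'$ be functions of $\mathbf Z$, and let $\chi$ be bounded and nonincreasing. Pairing $\mathbf u$ with $\mathbf{Tu}$ gives
$$\mathbb E\big[\chi(\mathbf u^T\mathbf b)-\chi(\mathbf u^T\mathbf b')\mid\mathbf Z\big]=\int_{\mathbf u^T\boldsymbol\Delta>0}\big[\chi(\mathbf u^T\mathbf b)-\chi(\mathbf u^T\mathbf b')\big]\big[L(\mathbf u)-L(\mathbf{Tu})\big]\,d\mathbf u.\tag{8}$$
If $\mathbf b=\mathbf b'$, the left side is zero. Otherwise, the first bracket in the integral is nonpositive. Taking $\chi=\mathbb 1\{\bar{\mathcal R}>t\}$, the stochastic ordering follows once $L(\mathbf u)\ge L(\mathbf{Tu})$ on this hemisphere. To check that, we use
$$\mathbf{Zu}-\mathbf{ZTu}=\frac{2\,\mathbf u^T\boldsymbol\Delta}{\|\boldsymbol\Delta\|^2}\,\mathbf Z\boldsymbol\Delta.\tag{9}$$

**Part (a).** Let $\mathbf b$ and $\mathbf b'$ be the directions of $\widehat{\boldsymbol\beta}_{\rm LOG}$ and $\widehat{\boldsymbol\beta}_{\rm LS}$. The second estimator is feasible for the first program in (4), so
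$$\mathbf{Zb}\ \ge\ \mathbf 1/\|\widehat{\boldsymbol\beta}_{\rm LOG}\|\ \ge\ \mathbf 1/\|\widehat{\boldsymbol\beta}_{\rm LS}\|=\mathbf{Zb}'.$$
Thus $\mathbf Z\boldsymbol\Delta\ge0$. By (9) and the monotonicity of $g$, we get $L(\mathbf u)\ge L(\mathbf{Tu})$.

For strictness, note that both estimators lie in the row space of $\mathbf Z$. If $\mathbf b\ne\mathbf b'$, then $\mathbf Z\boldsymbol\Delta\ne0$, and (8) is strictly negative for $\chi=\bar{\mathcal R}$. It remains to show that $\mathbf b\neq\mathbf b'$ with positive probability.

The vector $\widehat{\boldsymbol\beta}_{\rm LOG}$ is a nonnegative combination of the rows, while $\widehat{\boldsymbol\beta}_{\rm LS}$ has coefficients $(\mathbf{ZZ}^T)^{-1}\mathbf 1$. In the standard basis, take $\mathbf z_2=2\mathbf e_1+\mathbf e_2$ and $\mathbf z_i=\mathbf e_i$ for $i\ne2$. The second coefficient is then $-1$. It stays negative in a neighborhood of this configuration, which has positive probability.

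**Part (b).** Write $\boldsymbol\beta=\widehat{\boldsymbol\beta}_{\ell,\lambda}$ and $\bar t=\mathbf 1^T\mathbf Z\boldsymbol\beta/n$. The objective has a nonzero gradient at the origin, so its minimum is below $\ell(0)$. By Jensen's inequality, $\ell(\bar t)<\ell(0)$, and so $\bar t>0$.

All margins of $\bar t\,\widehat{\boldsymbol\beta}_{\rm LS}$ equal $\bar t$. By Jensen's inequality again, its empirical loss is at most that of $\boldsymbol\beta$. Optimality of $\boldsymbol\beta$ then forces $\|\boldsymbol\beta\|\le\bar t\,\|\widehat{\boldsymbol\beta}_{\rm LS}\|$. With $\mathbf b=\boldsymbol\beta/\|\boldsymbol\beta\|$, this says $\mathbf 1^T\mathbf Z\boldsymbol\Delta\ge0$. In the GM model $L(\mathbf u)\propto\exp(s\mathbf 1^T\mathbf{Zu})$, so (9) completes the proof. ∎

## Appendix B. Proof of Proposition 3.2

The function $h$ is odd, and $h'$ is even and positive. For smooth $\chi$ with $\chi,\chi'$ of polynomial growth, Gaussian integration by parts gives
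$$\mathbb E[V\chi(V)-\chi'(V)]=\mathbb E[\chi(G)h'(G)].\tag{10}$$
In particular, $\mathbb EV^2=1$ and $m=\mathbb Eh'(G)=\mathbb E[Gh(G)]\in(0,\sqrt{2/\pi}\,]$.

Put $\psi(t)=\mathbb E\,\Pi(1-\mu t-\alpha H)$. Then $\psi(t)\ge1-\mu t$ and $\mathbb E\psi'(V)=-\mu P$. Hence
$$\gamma=\mathbb E[\psi(G)h'(G)]\ge m,\tag{11}$$
with equality for the square loss.

The function $F(\mu,\alpha)=(\mathbb E\xi^2)^{1/2}$ is positive, convex, continuously differentiable and even in $\alpha$. Its partial derivatives are $-\mathbb E[V\xi]/F$ and $\alpha P/F$.

**Existence.** Take $\zeta$ independent of $\Lambda$. For $v\in L^2(\Lambda,\zeta)$, set
$$\mu(v)=\mathbb E[\sqrt\Lambda\,v],\qquad\alpha(v)=\|v-\mu(v)\sqrt\Lambda\|,\qquad J(v)=F(\mu(v),\alpha(v))-\sqrt\kappa\,\mathbb E[\zeta v].$$
The function $J$ is convex and continuous, with $J(0)=1$. Also $J(t\zeta)\le\sqrt{1+t^2}-\sqrt\kappa\,t<0$ for large $t$. So $\mathbb E[v^2/\Lambda]$ has a minimizer $v\ne0$ on $\{J\le0\}$, and $J(v)=0$. We have $\alpha(v)>0$, since otherwise $J(v)=F>0$.

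At this point, $\nabla J=(Pv-\gamma\sqrt\Lambda)/F-\sqrt\kappa\,\zeta$. Slater's condition gives $v/\Lambda+c\nabla J=0$, where $c>0$ because $v\neq 0$. With $\nu=F/(cP)$, this reads
$$v=M_\nu\big(\gamma\sqrt\Lambda+\sqrt\kappa\,F\zeta\big)/P.$$
Substituting into $J(v)=0$, $\mu(v)$ and $\|v\|^2$ yields the three equations (6). By (11), $\mu>0$. From now on, $\mu,\alpha,\nu,P,\gamma$ and $F$ without arguments refer to this solution.

**Convergence.** Put $\mathbf v=\boldsymbol\Sigma^{1/2}\boldsymbol\beta$ and $|\mathbf v|^2=\mathbf v^T\boldsymbol\Sigma^{-1}\mathbf v=\|\boldsymbol\beta\|^2$. Let $\boldsymbol\theta$ be the direction of $\boldsymbol\Sigma^{1/2}\boldsymbol\beta_0$. Decompose $\mathbf v=\mu(\mathbf v)\boldsymbol\theta+\mathbf v_\perp$ orthogonally, with $\alpha(\mathbf v)=\|\mathbf v_\perp\|$. Then
$$\mathbf Z\boldsymbol\beta=\mu(\mathbf v)\mathbf V+\mathbf G\mathbf v_\perp,\qquad\mathcal R(\boldsymbol\beta)=\mathbb P\big(\mu(\mathbf v)V+\alpha(\mathbf v)H\le0\big).$$
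Here $\mathbf V$ has IID entries distributed as $V$, and $\mathbf G$ is an independent standard Gaussian matrix.

Let $\mathcal A$ be the unit ball of $\mathbb R^n$ for the square loss, and its nonnegative part for the logistic loss. For compact $S$ and independent standard Gaussian vectors $\mathbf g,\mathbf H$, define
$$\Phi(S)=\min_{\mathbf v\in S}\max_{\mathbf a\in\mathcal A}\frac{\mathbf a^T(\mathbf 1-\mathbf Z\boldsymbol\beta)}{\sqrt n}=\min_{\mathbf v\in S}\frac{\|\Pi(\mathbf 1-\mathbf Z\boldsymbol\beta)\|}{\sqrt n},$$
$$\phi(S)=\min_{\mathbf v\in S}\max_{\mathbf a\in\mathcal A}\frac{\mathbf a^T(\mathbf 1-\mu(\mathbf v)\mathbf V-\alpha(\mathbf v)\mathbf H)-\|\mathbf a\|\,\mathbf g^T\mathbf v_\perp}{\sqrt n}.$$
The CGMT [14], applied conditionally on $\mathbf V$, gives $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$. For convex $S$, it also gives $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.

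The law of large numbers holds uniformly for bounded $(\mu(\mathbf v),\alpha(\mathbf v))$, by Lipschitz continuity. So, on uniformly bounded sets,
$$\phi(S)=\min_S\,(J_n)_++o_P(1),\qquad J_n(\mathbf v)=F(\mu(\mathbf v),\alpha(\mathbf v))-\mathbf g^T\mathbf v/\sqrt n .$$

Define
$$\mathbf v_*=\boldsymbol\Sigma(\boldsymbol\Sigma+\nu\mathbf I)^{-1}\big(\gamma\boldsymbol\theta+F\mathbf g/\sqrt n\big)/P .$$
By (6) and concentration of Gaussian quadratic forms, $\mu(\mathbf v_*)\to\mu$, $\alpha(\mathbf v_*)\to\alpha$ and $J_n(\mathbf v_*)\to0$ in probability. Also, $|\mathbf v_*|^2$ tends to a constant $Q$.

Now use the tangent plane of $F$ at $(\mu,\alpha)$, together with $\alpha(\mathbf v)\alpha(\mathbf v_*)\ge\mathbf v_\perp^T\mathbf v_{*\perp}$. Uniformly on bounded sets,
$$\begin{aligned}F\,J_n(\mathbf v)&\ge(\mathbf v-\mathbf v_*)^T\big(P\mathbf v_*-\gamma\boldsymbol\theta-F\mathbf g/\sqrt n\big)-o_P(1)\\&=\tfrac12P\nu\big(|\mathbf v-\mathbf v_*|^2+Q-|\mathbf v|^2\big)-o_P(1).\end{aligned}$$
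Fix $\varepsilon>0$. For small enough $\delta>0$, it follows that with probability tending to one, $J_n$ exceeds a positive constant on
$$S_1=\big\{|\mathbf v|^2\le Q+2\delta,\ \ |\mu(\mathbf v)-\mu|+|\alpha(\mathbf v)-\alpha|\ge\varepsilon\big\}.$$
By the first CGMT inequality, $S_1$ contains no feasible point of (4), with probability tending to one.

The convex set $S_2=\{|\mathbf v|^2\le Q+\delta\}$ contains $\mathbf v_*$ with probability tending to one. So $\Phi(S_2)\to0$ by the second inequality. Since $\kappa>1$ and
$$\mathbf{ZZ}^T-\lambda_{\min}(\boldsymbol\Sigma)\,\mathbf G(\mathbf I-\boldsymbol{\theta\theta}^T)\mathbf G^T$$
is positive semidefinite, the pseudoinverse satisfies $\|\mathbf Z^\dagger\|=O_P(n^{-1/2})$. Adding $\mathbf Z^\dagger\Pi(\mathbf 1-\mathbf Z\boldsymbol\beta)$ to a minimizer in $\Phi(S_2)$ therefore gives a feasible point with $|\mathbf v|^2\le Q+\delta+o_P(1)$.

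With probability tending to one, the solution of (4) thus has $|\mathbf v|^2\le Q+2\delta$ and lies outside $S_1$. Hence its coordinates converge to $(\mu,\alpha)$. ∎

## Appendix C. Proof of Theorem 3.3

### C.1 Two inequalities for the logistic loss

In this subsection $\Pi(t)=t_+$, and $\mu,\alpha>0$ are arbitrary. The function $\psi$ is positive, decreasing and convex. By Prékopa's theorem on marginals, it is also log-concave.

**Lemma C.1.** $\gamma\,\mathbb E[V\xi]\le(\mathbb E\xi)^2$.

*Proof.* Let $\mathbb E^*$ denote expectation under the law of $V$ reweighted by $\psi(V)/\mathbb E\xi$. The function $k(t)=t-\psi'(t)/\psi(t)$ is increasing, and
$$\mathbb E^*V=\mathbb E[V\xi]/\mathbb E\xi,\qquad\mathbb E^*k(V)=\gamma/\mathbb E\xi .$$
Applying (10) to $\chi(t)=t\psi(t)$ gives
$$\mathbb E^*[Vk(V)]=1+\mathbb E[G\psi(G)h'(G)]/\mathbb E\xi\le1,$$
because $h'$ is even and positive and $\psi$ is decreasing. Chebyshev's association inequality gives $\mathbb E^*V\cdot\mathbb E^*k(V)\le\mathbb E^*[Vk(V)]\le 1$. ∎

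**Lemma C.2.** $\gamma\ge m\,\mathbb E\xi+m^2\mu P$.

*Proof.* Since $\operatorname{Var}V=1-m^2$, the difference of the two sides equals
$$D_V(\psi)=\operatorname{Cov}(V,\psi(V))-\operatorname{Var}(V)\,\mathbb E\psi'(V).$$

We first reduce to $s=r$. With $\delta=s/r$, the variable $V$ has the law of $\delta V_0+\sqrt{1-\delta^2}\,\zeta$, where $V_0$ is independent of $\zeta$ and corresponds to the link $\tanh(rt/2)$. Integration by parts in $\zeta$ gives
$$D_V(\psi)=\delta D_{V_0}(\psi_0),\qquad \psi_0(t)=\mathbb E\psi\big(\delta t+\sqrt{1-\delta^2}\,\zeta\big).$$
The function $\psi_0$ has the same form as $\psi$, with different positive parameters. So we may assume $h(t)=\tanh(ct)$ with $c>0$.

Subtracting a constant from $\psi$ does not change $D_V$. Split $\psi-\psi(0)$ into its even and odd parts $\psi_e$ and $\psi_o$. By (10), with all functions evaluated at $G$,
$$D_V(\psi)=(1-m^2)\,\mathbb E[(\psi_e+\psi_o)h']-m\,\mathbb E[(\psi_e+\psi_o)(1+h)(1-mG)].$$
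Write $1-mG=(1-h)+(h-mG)$ and drop the odd terms:
$$D_V(\psi)=\mathbb E\big[\psi_e\{(1-m^2)h'-m(1-h^2)\}\big]-m\,\mathbb E\big[(\psi_o+h\psi_e)(h-mG)\big].\tag{12}$$

The first expectation is nonnegative. Indeed, $\psi_e\ge0$ by convexity. Moreover $h'=c(1-h^2)$, and by Cauchy–Schwarz,
$$m=c(1-\mathbb Eh^2)\le c(1-m^2).$$

For the second expectation, note that $\psi''(t)=\frac{\mu^2}\alpha\varphi\big(\frac{1-\mu t}\alpha\big)$, so $\psi''(t)\ge\psi''(-t)$ for $t\ge0$. Thus $\psi_o$ and $\psi_e$ are both convex on $[0,\infty)$, and both vanish at $0$. Hence $(\psi_o+h\psi_e)(t)/t$ is nondecreasing for $t>0$.

On the other hand, $h(t)/t-m$ is nonincreasing for $t>0$. It has mean zero under the law of $|G|$ reweighted by $G^2$. Chebyshev's association inequality under this law shows that the second expectation in (12) is nonpositive. ∎

### C.2 Consequences of the limiting equations

**The risk as a function of $\rho$.** Let $K(x)=\mathbb P(V<x)+\mathbb P(V<-x)$, so that the limiting risk is $\frac12\mathbb EK(\rho|H|)$. For $x>0$,
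$$0<xK'(x)=2xh(x)\varphi(x)\le\mathbb P(|V|<x)\le K(x),$$
where we used that $|V|$ has the law of $|G|$. So the risk is strictly increasing in $\rho$, and the risk divided by $\rho$ is nonincreasing.

**The effect of the penalty.** By (6),
$$1+\rho^2=\Psi(\nu,\tau):=\frac{\mathbb E[(\Lambda+\tau)M_\nu^2]}{(\mathbb E[\Lambda M_\nu])^2}.$$
This is strictly increasing in $\tau$. Put $X=1/(\Lambda+\nu)$, and let a tilde denote reweighting by $\Lambda M_\nu/\mathbb E[\Lambda M_\nu]$. Differentiation gives
$$\partial_\nu\log\Psi=-\frac{2(\tau-\nu)\,\widetilde{\operatorname{Var}}(X)}{\widetilde{\mathbb E}[1+(\tau-\nu)X]}.\tag{13}$$
Hence $\Psi(\cdot,\tau)$ is nonincreasing on $(0,\tau]$.

**An equation for the noise level.** Define
$$\eta(\nu)=1-\frac{\mathbb EM_\nu^2}{\mathbb EM_\nu}=-\frac{d\log\mathbb EM_\nu}{d\log\nu}\in(0,1).$$
By (5),
$$1/\eta(\nu)=1+\mathcal V\big(1/\mathbb EM_\nu\big).\tag{14}$$
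Let $A=\mathbb E[\Lambda M_\nu]$. The identity $\Lambda M_\nu=\Lambda-\nu M_\nu$ and (6) give
$$A=1-\frac{\nu P}\kappa,\qquad\mathbb E[\Lambda M_\nu^2]=A-\nu\,\mathbb EM_\nu^2,\qquad\mu P=\gamma A,\qquad\mathbb E[V\xi]=\frac{\gamma\nu P}\kappa.\tag{15}$$
Since $\xi^2=\xi(1-\mu V-\alpha H)$ and $\mathbb E[H\xi]=-\alpha P$,
$$\mathbb E\xi^2=\mathbb E\xi-\mu\gamma+P(\mu^2+\alpha^2)=\mathbb E\xi+\frac{\gamma^2}\kappa\,(1-\eta(\nu))(\tau-\nu).$$
Multiplying by $\kappa/\gamma^2$ yields, for both losses,
$$\eta(\nu)\,(\tau-\nu)=\kappa\,\mathbb E\xi/\gamma^2-\nu.\tag{16}$$

Use subscript $0$ for the square loss and $1$ for the logistic loss. Write $\eta_j=\eta(\nu_j)$ and $N=m^{-2}-1$.

For the square loss, $\gamma=m$ and $\mathbb E\xi=1-m^2A$. So (16) becomes
$$\eta_0(\tau_0-\nu_0)=\kappa N.\tag{17}$$

Until the end of Section C.4, the symbols $P,\gamma,\xi,A$ refer to the logistic loss. Lemma C.2 and (15) give $m\,\mathbb E\xi\le\gamma(1-m^2A)$. Since $\gamma\ge m$,
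$$\mathbb E\xi/\gamma^2\le m^{-2}-A=N+\nu_1P/\kappa .$$
Substituting into (16),
$$\eta_1(\tau_1-\nu_1)\le\kappa N-(1-P)\nu_1.\tag{18}$$

Next, (15), Cauchy–Schwarz and Lemma C.1 give
$$\frac{\tau_1}{\nu_1}=\frac{P\,\mathbb E\xi^2}{\gamma\,\mathbb E[V\xi]}\ge\frac{(\mathbb E\xi)^2}{\gamma\,\mathbb E[V\xi]}\ge1 .$$
Also $\nu_0<\nu_1$, because $P<1$ and $\mathbb EM_\nu$ is decreasing. This proves the first two inequalities of (7) for every spectrum. By (13),
$$1+\rho_1^2=\Psi(\nu_1,\tau_1)\le\Psi(\nu_0,\tau_1).\tag{19}$$

### C.3 Part (a)

By (14), the hypothesis says that $\eta(\nu)\ge\eta_0$ for all $\nu\ge\nu_0$. Integrating the logarithmic derivative of $\mathbb EM_\nu$ and then using Bernoulli's inequality,
$$P=\frac{\mathbb EM_{\nu_1}}{\mathbb EM_{\nu_0}}\le\Big(\frac{\nu_0}{\nu_1}\Big)^{\eta_0}<1-\eta_0\Big(1-\frac{\nu_0}{\nu_1}\Big).$$
That is, $(1-P)\nu_1>\eta_0(\nu_1-\nu_0)$. Since $\tau_1\ge\nu_1$ and $\eta_1\ge\eta_0$, equations (17) and (18) give
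$$\eta_0(\tau_1-\nu_1)\le\eta_1(\tau_1-\nu_1)<\eta_0(\tau_0-\nu_0)-\eta_0(\nu_1-\nu_0)=\eta_0(\tau_0-\nu_1).$$
So $\tau_1<\tau_0$. By (19), $\rho_1<\rho_0$, and the risks are strictly ordered. ∎

### C.4 Part (b)

For the logistic loss, $\mathbb E[V\xi]>0$ by (15). So the convex function $F(\cdot,\alpha)$ is decreasing on $[0,\mu]$. Therefore
$$\mathbb E\xi^2\le\mathbb E(1-\alpha H)_+^2\le\pi\,\psi(0)^2 .$$
The second step holds because $\pi(\mathbb E(c-H)_+)^2-\mathbb E(c-H)_+^2$ vanishes at $c=0$. For $c\ge0$, its derivative $2\,\mathbb E(c-H)_+\,(\pi\mathbb P(H<c)-1)$ is positive.

By (11) and the convexity of $\psi$, we have $\gamma\ge m\psi(0)$. Hence $\tau_1\le\pi\kappa/m^2$. On the other hand, (17) gives $\tau_0\ge\kappa N\ge(1-2/\pi)\kappa/m^2$. Thus
$$\tau_1\le\frac{\pi^2}{\pi-2}\,\tau_0<9\tau_0 .$$
The function $\Psi(\nu_0,\cdot)-1$ is affine and increasing, and it is nonnegative at $0$ by Cauchy–Schwarz. So (19) gives $\rho_1\le3\rho_0$. The two properties of the risk in Section C.2 finish the proof. ∎

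### C.5 Part (c)

Let $\Lambda$ be proportional to a variable that equals $1$ with probability $1/(4\kappa)$ and $\kappa^{-3}$ otherwise. Take $s=r=1/\kappa$. We let $\kappa\to\infty$ in (6), for either loss. Note that $h\to0$ and $h'/m\to1$, pointwise and boundedly.

The law of $V$ tends to that of $G$ in total variation. So $P\ge\mathbb P(\mu V+\alpha H<0)\ge1/3$ for large $\kappa$.

Let $M^+>M^-$ be the two values of $M_\nu$. The first equation of (6) reads
$$P=\tfrac14M^++(\kappa-\tfrac14)M^- .$$
It gives $1/(12\kappa)\le M^-\le1/(\kappa-\frac14)$. Consequently,
$$\frac{1-M^+}{M^+}=\kappa^{-3}\,\frac{1-M^-}{M^-}\to0 .$$
The larger eigenvalue carries a share of $\mathbb E\Lambda$ that tends to one. Hence
$$\kappa\,\mathbb EM_\nu^2\to\tfrac14,\qquad\mathbb E[\Lambda M_\nu]\to1,\qquad\mathbb E[\Lambda M_\nu^2]\to1 .$$

Put $B=\sqrt{1+\mu^2+\alpha^2}$. Pass to any subsequence along which $(1,\mu,\alpha)/B\to(\bar c,\bar\mu,\bar\alpha)$ and $P\to\bar P$. Set $\bar\xi=\Pi(\bar c-\bar\mu G-\bar\alpha H)$. By (11) and dominated convergence, $\gamma/(mB)\to\mathbb E\bar\xi$. Since $m\to0$, equations (6) give
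$$\bar\mu=0,\qquad\mathbb E\bar\xi^2=4\bar\alpha^2\bar P^2 .$$
Now $\bar c\ge0$ and $\bar c^2+\bar\alpha^2=1$, so $\bar\xi$ is not identically zero and $\bar\alpha>0$. Also $\mathbb E[H\bar\xi]=-\bar\alpha\bar P$. Bessel's inequality for the orthonormal pair $(1,H)$ yields
$$\frac1{m^2\rho^2}\to\frac{(\mathbb E\bar\xi)^2}{\bar\alpha^2\bar P^2}\le\frac{\mathbb E\bar\xi^2-\bar\alpha^2\bar P^2}{\bar\alpha^2\bar P^2}=3 .$$
Equality holds exactly when $\bar\xi$ is affine in $H$. This is the case for the square loss and not for the logistic loss. The subsequence was arbitrary, so $\rho_1>\rho_0$ for all large $\kappa$. ∎

## Appendix D. Proof of Proposition 3.4

By (14), we must show that $\eta$ is nondecreasing. Equivalently, $\log\mathbb EM_\nu$ must be concave in $\log\nu$.

**Case 1.** We have $\mathbb EM_{e^x}=\mathbb P(\log\Lambda+L>x)$, where $L$ is an independent standard logistic variable. The sum has a log-concave density, so its survival function is log-concave.

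For a power law, the density of $\log\Lambda$ is log-linear on an interval. For a Marchenko–Pastur law on $[a,b]$, it is proportional to $\sqrt{(b-e^x)(e^x-a)}$. Both are log-concave.

**Case 2.** By Szegő's theorem, $1/\Lambda=(1+\omega^2-2\omega\cos\Theta)/(1-\omega^2)$ with $\Theta$ uniform on $[0,2\pi]$. With $c=(1+\omega)/(1-\omega)$, this gives
$$\mathbb EM_\nu=\big[(1+c\nu)(1+\nu/c)\big]^{-1/2}.$$
Its logarithm is concave in $\log\nu$.

**Case 3.** Let $M,M'$ be independent copies of $M_\nu$ under the law reweighted by $M_\nu/\mathbb EM_\nu$. Differentiation gives
$$2\nu\,\eta'(\nu)=\mathbb E\big[M(1-M)+M'(1-M')-(M-M')^2\big].$$
Write $M=x/(1+x)$ and $M'=x'/(1+x')$, and put $\sigma=(x+x')/\sqrt{xx'}$. The integrand has the sign of
$$(x+x')(1+xx')+4xx'-(x-x')^2\ \ge\ xx'\,(2\sigma+8-\sigma^2).$$
The ratio $x/x'$ is a ratio of eigenvalues. So the bound on the condition number gives $\sigma\le4$, and the right side is nonnegative. ∎
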